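\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{How Greedy Wasserstein Minimization\\ Repairs Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Take $m$ random points in $[0,1]$ and add $k$ more, one at a time, each minimizing the distance $W_2$ between the empirical measure and the Lebesgue measure. We prove that for $\sqrt m\ll k\ll m/\sqrt{\log m}$
$$W_2\left(\frac1{m+k}\sum_{i=1}^{m+k}\delta_{x_i},\,dx\right)=\frac{1+o(1)}{\sqrt{12}\,k}$$
in probability. The union is thus exactly as good as $k$ equispaced points, whatever the value of $m$. We also find the asymptotics of the star discrepancy and the time at which the repair is complete, and show that the gaps between the added points scale like those of a set of dimension $1/2$. Behind this is a deterministic fact: for every initial set and at every time, the greedy rule is within a logarithmic error of the best possible completion, with constants independent of the initial set.
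\end{abstract}
\maketitle

\section{Introduction and Main Results}

\subsection{Motivation.}
Let $x_1,\dots,x_m\in[0,1]$ be arbitrary points, which we call the \emph{seed}. For $n>m$ choose
$$x_n\in\arg\min_{0\le x\le1}~W_2\left(\frac1n\sum_{i=1}^{n-1}\delta_{x_i}+\frac{\delta_x}{n},\,dx\right),$$
with ties broken in any way. Steinerberger \cite{stein} introduced this rule and showed that it produces the sequences of Kritzinger \cite{krit}. One of his experiments starts from 50 random points. After about 50 greedy steps, the clusters and holes of the sample are no longer visible \cite[Figure 1]{stein}.

The known estimates fix the seed, let $n\to\infty$ and absorb the seed into a constant, so they do not describe this experiment. We ask about the repair itself. \emph{How much of the defect of the seed is left after $k$ steps, and could a cleverer choice of $k$ points have removed more?}

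Throughout, $n=m+k$, the empirical measure of $x_1,\dots,x_n$ is $\mu_n$, and
$$f_n(x)=\#\{i\le n:x_i\le x\},\qquad g_n(x)=f_n(x)-nx\qquad(0\le x\le1).$$
Then $W_2(\mu_n,dx)=\|g_n\|_2/n$ (see \cite[\S2.1]{stein}), and the star discrepancy is $D^*(\mu_n)=\|g_n\|_\infty/n$. We write $a\ll b$ if $a/b\to0$, and $X\sim Y$ if $X/Y\to1$ in probability.

\subsection{How fast is the repair?}
For a random seed, $g_m$ has size $\sqrt m$, and $k$ new points change it by at most $k$. Nothing happens, therefore, while $k\ll\sqrt m$. Beyond that scale the error obeys a deterministic law.

\begin{theorem}
Let $x_1,\dots,x_m$ be independent and uniform in $[0,1]$, let $m\to\infty$ and $\sqrt m\ll k\ll m$. Then
$$D^*(\mu_n)\sim\frac{\log(k^2/m)}{\sqrt{12}\,k}.$$
If moreover $k\ll m/\sqrt{\log m}$, then
$$W_2(\mu_n,dx)\sim\frac{1}{\sqrt{12}\,k},$$
and, with $Z_1,Z_2$ independent standard Gaussians, for every $u\in\R$
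$$\left|\left\{x\in[0,1]:\frac kn\,g_n(x)\le u\right\}\right|\longrightarrow\PP\left(\frac{Z_1Z_2}{\sqrt{12}}\le u\right)\quad\mbox{in probability.}$$
\end{theorem}

The number $1/(\sqrt{12}\,k)$ is the $W_2$ distance between $dx$ and the best $k$-point set, the centered grid. So $m$ random and $k$ greedy points are worth precisely $k$ perfect points. Theorem 1 also leads to the time at which the sample reaches the rates of the best infinite sequences.

\begin{corollary}
For a random seed and any $k=k(m)\ge1$, as $m\to\infty$,
\begin{align*}
D^*(\mu_n)&=O_\PP\left(n^{-1}\log n\right)&&\mbox{if and only if}\quad\liminf k/m>0,\\
W_2(\mu_n,dx)&=O_\PP\big(n^{-1}\sqrt{\log n}\big)&&\mbox{if and only if}\quad\liminf k\sqrt{\log m}/m>0.
\end{align*}
\end{corollary}

Here $X=O_\PP(a)$ means that $X/a$ is bounded in probability. The first line is the asymptotic form of the experiment with $50+50$ points.

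\subsection{Arbitrary seeds.}
The greedy rule does not know how many steps it will be given. It loses almost nothing against an opponent who knows $k$ and places all $k$ points at once.

\begin{theorem}
There is an absolute constant $C$ with the following property. Take any seed and any $k\ge1$, and let $\nu$ be the empirical measure of the seed together with any $k$ points of $[0,1]$. Then
\begin{align*}
n^2\,W_2(\mu_n,dx)^2&\le n^2\,W_2(\nu,dx)^2+C\log(k+1),\\
n\,D^*(\mu_n)&\le2n\,D^*(\nu)+2\log(n+2)+3.
\end{align*}
Moreover, with the supremum taken over intervals $I\subset[0,1]$,
$$n\,D^*(\mu_n)\le\sup_I\big(\#\{i\le m:x_i\in I\}-n|I|\big)+2\log(n+2)+3.$$
\end{theorem}

Both logarithms are needed even for the empty seed, by the lower bounds of Roth \cite{roth} and Schmidt \cite{schmidt}. The first inequality shows that no choice of $k$ points improves the constant $1/\sqrt{12}$ for $W_2$ in Theorem 1. The last one says that the only obstacle to repair is an interval that is still overfull. For instance, Cl\'ement \cite[\S2.2]{clem} started from 100 points with spacing $10^{-4}$ and observed recovery at $n=10^4$. This is when the supremum drops to $1$.

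\subsection{Where do the new points go?}
The union becomes regular, but the added points on their own are strongly clustered.

\begin{theorem}
Take a random seed, fix $0<a<b<1$, and suppose that $k\gg\sqrt m$ and $(\log m)^2\ll s\ll(m/k)^2$. The number of added points in $[a,b]$ is $\sim(b-a)k$. Among the gaps between consecutive added points in $[a,b]$, the proportion that are longer than $s/n$ is
$$\sim\sqrt{\frac{2}{\pi s}}.$$
\end{theorem}

In this range of scales the number of gaps longer than $\delta$ is proportional to $\delta^{-1/2}$, as it is for the zero set of Brownian motion.

\subsection{Related Results.}
Kritzinger \cite{krit} proved $\|g_n\|_2=O(\sqrt n)$, and Steinerberger \cite{stein} bounded the primitive of $g_n$ by $2n^{1/3}$ for infinitely many $n$. The closest earlier work is that of Denkta\c{s} \cite{denk}. For the analogous rule on the circle, he bounds the counting error by $O((m+1)\log n)$ and its mean square by $O((m+1)^2\log n)$, and he reports a refinement in which the seed enters only through an additive term. His tool is a chord inequality, which he describes as the circle version of an earlier estimate for Kritzinger's sequence. The induction in \S2.2 and the count of large drops in \S2.3 are versions of the arguments in \cite[\S\S3--5]{denk}. We claim no novelty for them, or for logarithmic bounds with a fixed seed.

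A bound that holds from $n=m$ on and increases with $n$ never falls below the error of the seed, so it cannot detect repair. Our new step is to remove the seed altogether. We show that the greedy points are also greedy for a problem with \emph{no} seed and a growing target, namely the optimal completion at time $n$.

Recovery from bad initial points was studied numerically in \cite{clem}; see also Cl\'ement \& Steinerberger \cite{cs} for a related rule. Other ways of repairing a random sample are known. Bilyk \& Steinerberger \cite{bs} reach discrepancy $O(\log m/k)$ by deleting $k$ points, and Smirnov \& Vershynin \cite{sv} reach $O(1/k)$ by moving $O(k)$ points on average. Theorems 1 and 2 show that the optimal order for \emph{adding} points is $\log(k^2/m)/k$ when $\sqrt m\ll k\ll m$.

The optimal completion is an isotonic regression, given as usual by a concave envelope. The same envelope solves the inviscid Burgers equation. The exponent in Theorem 3 is that of the Lagrangian regular points for Brownian initial velocity, see Sinai \cite{sinai} and Bertoin \cite{bert}. The law of the block sizes in \S2.4 is familiar from parking problems (Chassaing \& Louchard \cite{cl}), and Marckert \& Varin \cite{mv} show that such laws are universal for dispersion models on the circle. We also need the configuration inside each block, and obtain both from a classical cyclic shift argument.

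\section{Proofs}
\S2.1 constructs the optimal completion and removes the seed. \S2.2 contains the chord inequality, and \S2.3 proves Theorem 2. In \S2.4--2.6 we analyze the optimal completion of a random seed on the circle. \S2.7 proves Theorem 1 and the Corollary, and \S2.8 proves Theorem 3.

\subsection{A concave envelope.}
Let $V:\R\to\R$ be continuous, bounded above and piecewise $C^1$, with one-sided derivatives $V'_-\le V'_+$. Let $\widehat V$ be its least concave majorant and $K=\{V=\widehat V\}$ the contact set. Then $\widehat V$ is affine on each component of $\R\setminus K$, and every global maximizer of $V(x)+sx$ belongs to $K$. At a point of $K$,
$$V'_+\le\widehat V'_+\le\widehat V'_-\le V'_-\le V'_+.$$
Hence $\widehat V$ is $C^1$, and at points of $K$ the function $V$ is differentiable with $V'=\widehat V'$.

Put $\kappa(x)=\min(\max(x,0),1)$. For $n\ge m$ we apply this to
$$V_n(x)=\int_0^x\big(f_m(y)-n\kappa(y)\big)\,dy.$$
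We call the contact set $K_n$ and define
$$B_n=-\widehat V_n',\qquad r_n=f_m-n\kappa+B_n.$$
These objects depend only on the seed and on $n$. The function $B_n$ will be the counting function of the ideal completion, in which mass may be split, and $r_n$ is the error that remains. Note that $r_n=(V_n-\widehat V_n)'$ away from the seed, and $r_n=0$ on $K_n$.

\begin{lemma}\label{env}
$B_n$ is nondecreasing and $n$-Lipschitz. It equals $0$ on $(-\infty,0]$ and $k$ on $[1,\infty)$. For $n>m$ we have $K_{n-1}\subset K_n$, and $B_n-B_{n-1}$ is nondecreasing.
\end{lemma}

\begin{proof}
$V_n$ attains its maximum at some $z\in[0,1]$, which also maximizes $\widehat V_n$. On $(-\infty,z]$ the function $\widehat V_n$ is concave and bounded below, hence nonincreasing, hence constant. The mirror argument for $V_n(x)+kx$ gives $B_n=k$ on $[1,\infty)$.

Let $x<y$. If $[x,y]$ misses $K_n$, then $B_n(x)=B_n(y)$. Otherwise let $x',y'$ be its first and last points in $K_n$. Since $B_n=n\kappa-f_m$ on $K_n$,
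$$0\le B_n(y)-B_n(x)=B_n(y')-B_n(x')\le n(y-x).$$

The function $q=V_n-V_{n-1}$ is concave, so $V_n\le\widehat V_n\le\widehat V_{n-1}+q$, with equality throughout on $K_{n-1}$. Thus $K_{n-1}\subset K_n$. On $K_{n-1}$ the continuous function $B_n-B_{n-1}$ equals $\kappa$. On each complementary interval it is nondecreasing, because $B_{n-1}$ is constant there. It is therefore nondecreasing on $\R$.
\end{proof}

Suppose $x\in[0,1)\setminus K_n$. Let $[a,b]$ be the intersection of $[0,1]$ with the closure of the component of $\R\setminus K_n$ containing $x$. Then $B_n$ is constant on $[a,b]$ and $r_n(a-)=r_n(b)=0$, so
\begin{equation}\label{over}
\begin{aligned}
r_n(x)&=\#\{i\le m:x_i\in[a,x]\}-n(x-a),\\
-r_n(x)&=\#\{i\le m:x_i\in(x,b]\}-n(b-x).
\end{aligned}
\end{equation}

\begin{lemma}\label{comp}
Let $A$ be the distribution function of a measure of mass $k$ on $[0,1]$, and let $g=f_m-n\kappa+A$. Then $\|r_n\|_\infty\le2\|g\|_\infty$ and
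$$\|g\|_2^2=\|r_n\|_2^2+\|A-B_n\|_2^2+2\int(\widehat V_n-V_n)\,dA\ \ge\ \|r_n\|_2^2.$$
\end{lemma}

\begin{proof}
By \eqref{over}, $r_n(x)\le g(x)-g(a-)$ and $-r_n(x)\le g(b)-g(x)$. For the identity, write $g=r_n+(A-B_n)$ and integrate the cross term by parts:
$$\int r_n\,(A-B_n)\,dx=\int(\widehat V_n-V_n)\,d(A-B_n).$$
The measure $dB_n$ is carried by $K_n$, where the integrand vanishes.
\end{proof}

Now let $A_n=f_n-f_m$ count the greedy points, and put $e_n=A_n-B_n$. Then $e_m=0$, the function $e_n$ vanishes outside $[0,1]$, and $g_n=r_n+e_n$.

\begin{lemma}[Removing the seed]\label{remove}
For $n>m$, the point $x_n$ lies in $K_n$ and maximizes
$$\Phi_n(x)=\int_0^x\left(A_{n-1}(y)-B_n(y)+\tfrac12\right)dy$$
over $\R$. Moreover, $\|g_n\|_2^2=\|r_n\|_2^2+\|e_n\|_2^2$.
\end{lemma}

\begin{proof}
If the $n$-th point is placed at $z$, then
$$\|g_n\|_2^2=\int_0^1(f_{n-1}(y)-ny)^2\,dy+2\int_z^1\left(f_{n-1}(y)-ny+\tfrac12\right)dy.$$
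So $x_n$ maximizes $V_n+L$ on $[0,1]$, where $L(x)=\int_0^x(A_{n-1}+1/2)\,dy$ is convex. The slope of $V_n+L$ is $1/2$ to the left of $0$ and $-1/2$ to the right of $1$, so the maximum $M$ is global. Since $M-L$ is concave,
$$V_n\le\widehat V_n\le M-L,$$
with equality at $x_n$. Hence $x_n\in K_n$, and $x_n$ maximizes $\widehat V_n+L$, which differs from $\Phi_n$ by a constant. By Lemma \ref{env}, all of $x_{m+1},\dots,x_n$ lie in $K_n$. The integral in Lemma \ref{comp} therefore vanishes for $A=A_n$.
\end{proof}

\subsection{A chord inequality.}
Write $\langle e_n\rangle_I$ for the average of $e_n$ over $I$. These averages can only rise slowly from left to right.

\begin{lemma}\label{chord}
For all real $a<b$ and $0<h\le b-a$,
$$\langle e_n\rangle_{[b-h,b]}-\langle e_n\rangle_{[a,a+h]}\le2+2\log\frac{b-a}{h}.$$
\end{lemma}

\begin{proof}
Let $U_n(x)=\int_0^xe_n$. For $a\le y\le b$ and $p,q\ge0$ put
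\begin{align*}
\Gamma_U(a,y,b)&=\frac{(b-y)U(a)+(y-a)U(b)}{b-a}-U(y),\\
H(p,q)&=p\log\frac{p+q}{p}+q\log\frac{p+q}{q},
\end{align*}
with $H=0$ if $pq=0$. We claim that
\begin{equation}\label{ent}
\Gamma_{U_n}(a,y,b)\le H(y-a,b-y).
\end{equation}
This holds for $n=m$, because $U_m=0$. Assume it for $n-1$ and let $z=x_n$. By Lemma \ref{env}, $\Phi_n-U_{n-1}$ is concave, so $\Phi_n$ satisfies \eqref{ent}. Up to a constant, $U_n(x)=\Phi_n(x)+|x-z|/2$. This settles the case $z\notin(a,b)$.

If $z\in(a,b)$, then $\Gamma_{\Phi_n}(a,z,b)\le0$ by Lemma \ref{remove}, and hence
$$\Gamma_{U_n}(a,z,b)\le\frac{(z-a)(b-z)}{b-a}.$$
By symmetry assume $a<y\le z$, and put $p=y-a$, $q=b-y$, $q'=z-y$. Using the first case on $[a,z]$,
$$\Gamma_{U_n}(a,y,b)=\Gamma_{U_n}(a,y,z)+\frac{y-a}{z-a}\,\Gamma_{U_n}(a,z,b)\le H(p,q')+\frac{p\,(q-q')}{p+q}.$$
This is at most $H(p,q)$, since $\partial_tH(p,t)=\log(1+p/t)\ge p/(p+q)$ for $0<t\le q$. Thus \eqref{ent} holds. Taking $y=a+h$ and using $q\log(1+p/q)\le p$ gives
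$$\langle e_n\rangle_{[a,b]}-\langle e_n\rangle_{[a,a+h]}=\frac{\Gamma_{U_n}(a,a+h,b)}{h}\le1+\log\frac{b-a}h.$$
Taking $y=b-h$ gives the same bound for $\langle e_n\rangle_{[b-h,b]}-\langle e_n\rangle_{[a,b]}$.
\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
By \eqref{over} and Lemmas \ref{comp} and \ref{remove}, it suffices to show
\begin{equation}\label{track}
\|e_n\|_\infty\le2\log(n+2)+3\qquad\mbox{and}\qquad\|e_n\|_2^2\le C\log(k+1).
\end{equation}
Let $x\in[0,1]$ and $h=1/n$. Since $e_n(y)+ny$ is nondecreasing,
$$\langle e_n\rangle_{[x-h,x]}-\tfrac12\le e_n(x)\le\langle e_n\rangle_{[x,x+h]}+\tfrac12.$$
Apply Lemma \ref{chord} on $[x-h,1+h]$ and on $[-h,x+h]$. As $e_n=0$ outside $[0,1]$, the first bound follows.

For the second, fix $M=2^q$. Let $s_i$ be the average of $e_n$ over $[(i-1)/M,i/M]$ and put $d_i=s_i-s_{i-1}$. The $d_i$ add up to $0$ and vanish unless $1\le i\le M+1$. By Lemma \ref{chord}, any sum of at most $\ell$ consecutive $d_i$ is at most $\omega_\ell=2+2\log(\ell+1)$.

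Suppose that $N\ge1$ of the $d_i$ are below $-2\omega_\ell$. Cover $\{1,\dots,M+1\}$ by $w=\lceil(M+1)/\ell\rceil$ disjoint runs of length $\ell$. Deleting those $N$ indices leaves at most $w+N$ runs, so
$$0=\sum_id_i<(w+N)\,\omega_\ell-2N\omega_\ell.$$
Hence $N<w$, and so $N\le2M/\ell$. This holds for every $\ell\ge1$, which is an exponential tail bound for the negative $d_i$. Together with $d_i\le\omega_1$ it gives $\sum d_i^2\le CM$.

Let $P_q$ denote averaging over the dyadic subintervals of $[0,1]$ of length $2^{-q}$. We have $\|P_0e_n\|_2^2\le C$ and $\|P_qe_n-P_{q-1}e_n\|_2^2\le M^{-1}\sum d_i^2\le C$. The total variation of $e_n$ is at most $2k$, so $\|e_n-P_qe_n\|_2^2\le4k^22^{-q}$. By orthogonality,
$$\|e_n\|_2^2\le C(q+1)+4k^22^{-q},$$
and we take $q=\lceil2\log_2k\rceil$.
\end{proof}

\subsection{Random blocks.}
From now on the seed is random, and we abbreviate
$$\eps=\frac kn,\qquad T=\frac{k^2}{n}.$$
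By \eqref{track}, it remains to understand $r_n$. This is easier on the circle. Let $\gamma$ be the $1$-periodic extension of $g_m$ and put
$$V^\circ(x)=\int_0^x(\gamma(y)-ky)\,dy,$$
which agrees with $V_n$ on $[0,1]$. Let $K^\circ$ be its contact set, let $-B^\circ$ be the derivative of its least concave majorant, and let $r^\circ(x)=\gamma(x)-kx+B^\circ(x)$. Since $V^\circ(x+1)-V^\circ(x)$ is affine with slope $-k$, both $K^\circ$ and $r^\circ$ are periodic, and $B^\circ(x+1)=B^\circ(x)+k$. We call the components of the complement of $K^\circ$ in $\R/\Z$ \emph{blocks}. The \emph{size} of a block is the number of seed points in it.

Call an arc $(a,b)$ containing $j\ge1$ seed points \emph{balanced} if $b-a=j/n$ and
$$P(x)=\int_a^x\big(\#\{i\le m:x_i\in(a,y]\}-n(y-a)\big)\,dy$$
is negative on $(a,b)$ and zero at $b$. The first paragraph of \S2.1 shows that every seed point lies in a block, that blocks are balanced, and that on a block the integrand equals $r^\circ$. In particular, $K^\circ$ is a subset of the circle of measure $\eps$, and $B^\circ$ has slope $n$ on it and slope $0$ on the blocks.

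Conversely, any family of disjoint balanced arcs covering the seed is the family of blocks. Indeed, extend $P$ by zero off these arcs. The derivative of $V^\circ-P$ is continuous, is constant on each arc, and has slope $-n$ elsewhere. So $V^\circ-P$ is a concave majorant of $V^\circ$ that is affine on the arcs and equals $V^\circ$ off them. It is therefore the least one.

For $\xi_1,\dots,\xi_j$ independent and uniform on $\R/\Z$, define
$$\rho_j(t)=\sum_{i=1}^j\left(\tfrac12-\{t-\xi_i\}\right),$$
where $\{\cdot\}$ is the fractional part. For each $t$, this is distributed as a sum $S_j$ of $j$ independent uniform variables on $[-1/2,1/2]$.

\begin{lemma}\label{blocks}
The blocks induce a given partition $\pi$ of $\{1,\dots,m\}$ with probability
$$\frac1{Q_m}\prod_{I\in\pi}k\,|I|^{|I|-1},\qquad Q_m=k(m+k)^{m-1}.$$
Conditionally on $\pi$, the following hold.
\begin{enumerate}
\item The restrictions of $r^\circ$ to the blocks, each reparametrized by $(0,1)$, are independent. For a block of size $j$, the restriction is a cyclic shift of a copy of $\rho_j$.
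\item Up to a common rotation, the values of $B^\circ$ on the blocks are independent and uniform in $\R/k\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write the points of a balanced arc as $a+(j/n)\sigma_i$, and let $\Sigma_j\subset(0,1)^j$ be the set of shapes $\sigma$ that occur. The condition $P(b)=0$ says that $\sigma$ lies in the hyperplane $\sum\sigma_i=j/2$. Normalize Lebesgue measure $\lambda_j$ on this hyperplane so that $\xi_i=u+\sigma_i$ gives $d\xi=du\,\lambda_j(d\sigma)$.

The function $\rho_j$ has mean zero, slope $-j$, and a unit upward jump at each $\xi_i$. A maximizer $u$ of its periodic primitive is not one of the $\xi_i$ and satisfies $\rho_j(u)=0$. The maximizer is almost surely unique: two of them would split the points into two groups with antipodal centers of mass, which is one of countably many nontrivial affine relations. Now $\xi_i=u+\sigma_i$ mod $1$ with $\sigma\in\Sigma_j$ holds exactly when $u$ is the unique maximizer, and then
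$$\rho_j(u+t)=\#\{i:\sigma_i\le t\}-jt\qquad(0<t<1).$$
So $(u,\sigma)\mapsto\xi$ is a measure preserving bijection from $\R/\Z\times\Sigma_j$ onto almost all of $(\R/\Z)^j$. Therefore $\lambda_j(\Sigma_j)=1$, and a shape with law $\lambda_j$ yields a cyclic shift of $\rho_j$.

By the characterization of blocks, seeds with partition $\pi=\{I_1,\dots,I_q\}$ correspond bijectively to a choice of $q$ shapes and of $q$ left endpoints for which the arcs are disjoint. In these coordinates Lebesgue measure is the product of the measures $(j/n)^{j-1}da\,\lambda_j(d\sigma)$, with $j=|I_1|,\dots,|I_q|$. The endpoints are described by the position of the first arc, one of $(q-1)!$ cyclic orders, and $q$ spacings with sum $\eps$. They form a set of measure $\eps^{q-1}$. Thus
$$\PP(\pi)=\eps^{q-1}\prod_{I\in\pi}\left(\frac{|I|}{n}\right)^{|I|-1},$$
which is the stated formula. The product structure gives (1). The cyclic order and the spacings are uniform and independent, as they are for independent uniform points on a circle, and this gives (2).
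\end{proof}

\subsection{Counting blocks.}
Unless stated otherwise, we now assume $\sqrt m\ll k\ll m$, that is, $\eps\to0$ and $T\to\infty$. Let $N_j$ be the number of blocks of size $j$, and put
$$w_j=k\,\frac{j^{j-1}e^{-j}}{j!},\qquad\theta_j=e^j\,\frac{m!}{(m-j)!}\,\frac{Q_{m-j}}{Q_m},$$
with $k$ held fixed in $Q_{m-j}$ and $\theta_j=0$ for $j>m$. The probabilities in Lemma \ref{blocks} add up to $1$ for every $m$, and $Q_0=1$. Prescribing one or two parts of $\pi$ and summing over the others therefore gives
\begin{equation}\label{mom}
\E N_j=w_j\theta_j,\qquad\E\,N_i(N_j-\mathbf 1_{i=j})=w_iw_j\theta_{i+j}.
\end{equation}
By Stirling's formula, $w_j\le k/\sqrt{2\pi j^3}$, and the ratio of the two sides tends to $1$ as $j\to\infty$.

\begin{lemma}\label{count}
Uniformly in $j$, we have $\theta_j\le\exp(-(1-o(1))\eps^2j/2)$. If $J\ll n$, then $\theta_j=\exp(-(1+o(1))\eps^2j/2)$ uniformly for $j\le J$. Moreover, let $X=\sum\phi$ be a sum over blocks, where $\phi\ge0$ depends only on the size and the unlabelled shape and vanishes for sizes above $J$. Then
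$$\operatorname{Var}X\le o(1)\,(\E X)^2+\E\sum\phi^2.$$
\end{lemma}

\begin{proof}
We have $\theta_0=1$. For $0\le j<m$ and $N=n-j$,
$$\log\frac{\theta_{j+1}}{\theta_j}=1+\log\left(1-\frac kN\right)+(N-k-2)\log\left(1-\frac1N\right)=\psi\left(\frac kN\right)+O\left(\frac1N\right),$$
where $\psi(u)=u+\log(1-u)$. Now $\psi(u)\le-u^2/2$, with asymptotic equality as $u\to0$, and $1/N\le(k/N)^2/T$. Summing gives the first two claims. Since $\psi$ is decreasing, we also get $\theta_{i+j}\le e^{O(J/n)}\theta_i\theta_j$ for $i,j\le J$. By \eqref{mom} and the independence of the shapes, pairs of distinct blocks contribute at most $(1+o(1))(\E X)^2$ to $\E X^2$.
\end{proof}

\subsection{The remaining error.}
We can now determine the size of $r^\circ$.

\begin{proposition}
Let $F$ be continuous with $0\le F(u)\le C(1+u^2)$. In probability,
$$\int_0^1F(\eps r^\circ)\,dx\to\E\,F\left(\frac{Z_1Z_2}{\sqrt{12}}\right)\qquad\mbox{and}\qquad\frac{\eps\,\|r^\circ\|_\infty}{\log T}\to\frac1{\sqrt{12}}.$$
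\end{proposition}

\begin{proof}
\emph{The integral.} By Lemma \ref{blocks} and \eqref{mom}, every measurable $F\ge0$ satisfies
\begin{equation}\label{mix}
\E\int_0^1F(\eps r^\circ)\,dx=\eps F(0)+\sum_{j\ge1}\frac jn\,w_j\theta_j\,\E F(\eps S_j).
\end{equation}
Here $jw_j/n\le\eps/\sqrt{2\pi j}$ and
\begin{equation}\label{subg}
\E\,e^{\lambda S_j}=\left(\frac{\sinh(\lambda/2)}{\lambda/2}\right)^j\le e^{j\lambda^2/24}.
\end{equation}
Let $F$ be continuous and of polynomial growth. Write the sum in \eqref{mix} as an integral over $t>0$, with $j=\lceil t/\eps^2\rceil$. By Lemma \ref{count} and \eqref{subg}, the integrand is at most $t^{-1/2}e^{-t/4}$ times a fixed polynomial. By the central limit theorem and dominated convergence, \eqref{mix} tends to
$$\int_0^\infty\frac{e^{-t/2}}{\sqrt{2\pi t}}\;\E\,F\left(\sqrt{\frac t{12}}\,Z_2\right)dt=\E\,F\left(\frac{Z_1Z_2}{\sqrt{12}}\right),$$
because the weight is the density of $Z_1^2$.

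Take $J=n/\sqrt T$. Since $\eps^2J\to\infty$, blocks of size above $J$ contribute $o(1)$ to \eqref{mix}. For any other block, let $\phi$ be the integral of $F(\eps r^\circ)$ over it. By Cauchy--Schwarz,
$$\E\sum\phi^2\le\frac Jn\;\E\int_0^1F(\eps r^\circ)^2\,dx\to0.$$
Lemma \ref{count} now gives convergence in probability.

\emph{The maximum from above.} Blocks rotate with the seed, so the law of $r^\circ(x)$ does not depend on $x$. For fixed $|\lambda|<\sqrt{12}$, Lemma \ref{count}, \eqref{mix} and \eqref{subg} give $\E\exp(\lambda\eps r^\circ(x))=O(1)$. Let $h=1/\lceil T\rceil$. By a union bound,
$$\max_{x\in h\Z}\eps\,|r^\circ(x)|\le\left(\frac1{\sqrt{12}}+o_\PP(1)\right)\log T.$$
Since $r^\circ(x)-\gamma(x)+kx$ is nondecreasing, $\eps\|r^\circ\|_\infty$ exceeds this maximum by at most $\eps kh+\eps\Omega$, where $\Omega$ is the largest oscillation of $\gamma$ on a grid cell. We have $\eps kh\le1$.

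To bound $\Omega$, recall that $g_m(x)/(1-x)$ is a martingale on $[0,1)$. Fix any $\lambda>0$ and put $v=\pm\lambda\eps/(1-h)$. As $mh\eps^2\le1$,
$$\E\,e^{vg_m(h)}\le\exp\big(mh(e^v-1-v)\big)=O(1).$$
Doob's inequality gives $\PP(\eps\sup_{[0,h]}|g_m|>u)\le C_\lambda e^{-\lambda u}$. The increments of $\gamma$ on every cell have the same law, and $\lambda$ is arbitrary. A union bound thus gives $\eps\Omega=o_\PP(\log T)$.

\emph{The maximum from below.} Fix $0<\tau<1$ and put $L=\tau\log T$ and $v=L/(\sqrt{12}\,\eps)$. Let $X$ count the blocks whose size satisfies $L\le\eps^2j\le L+1$ and on which $\sup|r^\circ|\ge v$. For these sizes, $j\ll n$ and $\sqrt j\ll v\ll j$. In this range the moderate deviation principle \cite[Theorem 3.7.1]{dz} states that $\log\PP(S_j\ge v)\sim-v^2/(2\operatorname{Var}S_j)$, and here $v^2/(2\operatorname{Var}S_j)=6v^2/j\sim L/2$. By Lemmas \ref{blocks} and \ref{count},
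$$\E X\ge c\,\eps^{-2}\cdot k\eps^3L^{-3/2}\cdot e^{-(1+o(1))L/2}\cdot e^{-(1+o(1))L/2}=T^{1-\tau-o(1)}\to\infty.$$
Since $\operatorname{Var}X\le o(1)(\E X)^2+\E X$, we get $\PP(X>0)\to1$. Now let $\tau\to1$.
\end{proof}

\subsection{Proof of Theorem 1}
We first show that the endpoints of the interval have little effect.

\begin{lemma}\label{bdry}
Let $\delta=(\log T)/T$. With probability tending to $1$, the objects $K_n,B_n,r_n$ agree with $K^\circ,B^\circ,r^\circ$ on $[2\delta,1-2\delta]$. On the rest of $[0,1]$, the suprema of $\eps|r_n|$ and $\eps|r^\circ|$ over the set where $r_n\ne r^\circ$ are $O_\PP(\sqrt{\log T})$.
\end{lemma}

\begin{proof}
Doob's inequality, symmetry and periodicity give $\E\sup_{|x|\le t}\gamma(x)^2\le Cmt$ for all $t>0$. We use this with $t=2^i\delta$, $i\ge0$. Outside an event of probability $O(m/(k^2\delta))=o(1)$,
$$|\gamma(x)|\le\tfrac k2\max(|x|,\delta)\qquad\mbox{for all }x\in\R.$$
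Let $\alpha$ maximize $V^\circ(x)+k\delta x$. Then $\gamma(\alpha)=k(\alpha-\delta)$, which forces $\delta/2\le\alpha\le2\delta$. Likewise, a maximizer $\beta$ of $V^\circ(x)+k(1-\delta)x$ satisfies $\delta/2\le1-\beta\le2\delta$.

For $0\le s\le k$, the function $V_n(x)+sx$ attains its global maximum in $[0,1]$, where $V_n=V^\circ$. Hence $\alpha$ and $\beta$ lie in both $K_n$ and $K^\circ$. Between two contact points, a concave envelope equals the envelope of the restricted function. So the two envelopes coincide on $[\alpha,\beta]$.

On $[0,\alpha]\cup[\beta,1]$, formula \eqref{over} and its analogue for blocks bound $|r_n|$ and $|r^\circ|$ by $2\sup_{|x|\le2\delta}|\gamma(x)|=O_\PP(\sqrt{m\delta})$. Finally, $\eps\sqrt{m\delta}\le\sqrt{\log T}$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Since $\delta\log T\to0$, Lemma \ref{bdry} shows that the Proposition holds with $r_n$ in place of $r^\circ$. Recall that $g_n=r_n+e_n$.

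We have $\eps\log n\ll\log T$. Indeed, the left side tends to $0$ where $k\le m^{3/4}$, and $\log T$ is comparable to $\log n$ where $k>m^{3/4}$. By \eqref{track}, $\eps\|g_n\|_\infty\sim(\log T)/\sqrt{12}$. This is the first claim, because $\log T\sim\log(k^2/m)$.

If $k\ll m/\sqrt{\log m}$, then $\eps\|e_n\|_2\to0$ by \eqref{track}. The choice $F(u)=u^2$ gives
$$k\,W_2(\mu_n,dx)=\eps\|g_n\|_2\to\frac1{\sqrt{12}}.$$
For bounded Lipschitz $F$, the integrals of $F(\eps g_n)$ and $F(\eps r_n)$ differ by $o(1)$. This gives the last claim, since $Z_1Z_2$ has no atoms.
\end{proof}

\begin{proof}[Proof of the Corollary]
Here $k$ is arbitrary. For $p=\infty$ put $\ell(n)=\log n$ and $k_*=m$. For $p=2$ put $\ell(n)=\sqrt{\log n}$ and $k_*=m/\sqrt{\log m}$. By \eqref{track}, we must decide when $\|r_n\|_p=O_\PP(\ell(n))$. Lemma \ref{comp} with $A=B_{n'}+(n-n')\kappa$ shows that
\begin{equation}\label{mono}
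\|r_n\|_p\le2\|r_{n'}\|_p\qquad\mbox{for }m\le n'\le n.
\end{equation}
Let $\omega\to\infty$ with $\omega\le\log m$, and let $k'=\lceil k_*/\omega\rceil$. We have just proved that $\|r_{m+k'}\|_p\sim\omega\,\ell(m)/\sqrt{12}$.

If $\liminf k/k_*>0$, then eventually $k'\le k$, and \eqref{mono} gives $\PP(\|r_n\|_p\le\omega\,\ell(m))\to1$. Since $\omega$ may grow arbitrarily slowly, $\|r_n\|_p=O_\PP(\ell(m))$. If $k/k_*\to0$ along a subsequence, choose $\omega$ so that $k'\ge k$ there. Then \eqref{mono} gives $\|r_n\|_p/\ell(n)\to\infty$ in probability along that subsequence.
\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
Added points never lie in a block, and we show that a long gap is essentially a single block.

Lemma \ref{comp} with $A=k\kappa$ gives $\|r_n\|_\infty\le2\|g_m\|_\infty=O_\PP(\sqrt m)$. Hence $B_n(x)=kx-g_m(x)+r_n(x)$ equals $kx+o_\PP(k)$ uniformly on $[0,1]$, and by \eqref{track} so does $A_n(x)$. This proves the first claim. The added points are distinct by \cite{krit}, so the number of gaps is also $\sim(b-a)k$.

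Fix $u>0$. Since $1\ll s\ll\eps^{-2}$, Lemma \ref{count} and \eqref{mom} give
$$\E\sum_{j>us}N_j\sim k\sum_{j>us}\frac1{\sqrt{2\pi j^3}}\sim k\sqrt{\frac{2}{\pi us}}\to\infty.$$
Sizes above $J=\eps^{-2}\ll n$ contribute $O(k\eps)=o(k/\sqrt s)$. By the variance bound, $\sum_{j>us}N_j$ is asymptotic to its mean.

We work on the event of Lemma \ref{bdry}. All added points in $[a,b]$ then lie in $K^\circ$. Between the first and the last of them, $B^\circ$ increases by $(b-a+o_\PP(1))k$. By Lemma \ref{blocks}(2) and the Glivenko--Cantelli theorem, which is uniform over arcs, the number of blocks of size above $us$ between these two points is
\begin{equation}\label{big}
\sim(b-a)\,k\sqrt{\frac2{\pi us}}.
\end{equation}

Let $(x,x')$ be a gap. By \eqref{track}, $B^\circ(x')-B^\circ(x)\le D:=4\log(n+2)+6$. Also, $n(x'-x)$ is this increment plus the total size of the blocks in the gap. Fix $0<\eta<1/2$ and give a block of size $j$ the weight $\phi=\min(j/(\eta s),1)$. Let $Y$ be the sum of $\phi\phi'$ over ordered pairs of distinct blocks whose values of $B^\circ$ are within $D$ in $\R/k\Z$. By Lemma \ref{blocks}(2) and \eqref{mom},
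$$\E(Y\mid\pi)\le\frac{2D}k\left(\sum\phi\right)^2,\qquad\E\sum\phi\le\frac{Ck}{\sqrt{\eta s}}.$$
As $D\ll\sqrt s$, it follows that $Y=O_\PP(Dk/s)=o_\PP(k/\sqrt s)$.

A block of size above $s$ lies in a gap longer than $s/n$, and at most $Y$ such blocks share their gap with another one. Conversely, suppose that a gap is longer than $s/n$ but contains no block of size above $(1-2\eta)s$. After any one of its blocks is removed, the others have total size at least $2\eta s-D\ge\eta s$, and hence total weight at least $1$. Such a gap contributes at least $1$ to $Y$.

Up to an error $Y$, the number of gaps longer than $s/n$ therefore lies between the counts \eqref{big} for $u=1$ and for $u=1-2\eta$. Let $\eta\to0$.
\end{proof}

\end{document}
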